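# Error bounds for control systems: exact Hamiltonian criteria

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J52, 49J53, 49K15, 34A60.

*Key words and phrases.* Error bounds, Slope, Maximum principle, State constraints.

**Abstract**

We consider ordinary differential control systems that are continuously differentiable in the state, with an $L^1$-type distance between controls. For residuals that are convex functions of a smooth map of the trajectory, the error bound modulus equals the lower limit of a defect in Pontryagin's maximum condition. No convexity or differentiability in the control is needed.

For autonomous systems with a compact control set and a compact state constraint set given by $C^1$ inequalities, we derive a pointwise condition on the Hamiltonian. It is necessary and sufficient for linear $W^{1,1}$ estimates of the distance to the feasible trajectories to hold uniformly under small perturbations of the constraints that may relax at any rate but tighten only slowly. It also guarantees that feasibility can be restored by changing the control on a set whose measure is at most proportional to the violation.

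## 1 Introduction

An error bound, in the sense going back to Hoffman [11], estimates the distance to a solution set by a residual. For a function $f$ on a metric space, its quality near $\bar u$ is measured by the modulus

$$\operatorname{Er}f(\bar u)=\liminf_{u\to\bar u,\ f(u)>f(\bar u)}\frac{f(u)-f(\bar u)}{d(u,[f\le f(\bar u)])}.$$

One would like to decide whether $\operatorname{Er}f(\bar u)>0$ without knowing the solution set.

Fabian, Henrion, Kruger and Outrata [8] classified the available tests. Their scheme has two limitations. Its necessary conditions for nonconvex functions are nonlocal, while its local slope test is only sufficient. Also, the dual form of the slope test is exact under convexity or in Asplund spaces. Necessity of the local test has since been established for lower-$C^1$ functions on $\mathbb R^n$ [14].

Control systems meet both limitations. They are nonconvex, the control set may be discrete, and the natural space $L^1$ is not Asplund. Our first result, Theorem 3.1, shows that for these systems the local test is nevertheless exact and has an exact dual form. The reason is that the *local* slope in the space of controls is computed from a *nonlocal* slope of the Hamiltonian, of the kind used in [8].

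The main application concerns state constraints. Given a trajectory that violates the constraints by $\varepsilon$, is there a feasible trajectory with the same initial point within $W^{1,1}$-distance $c\varepsilon$? Such estimates are usually sought under an inward pointing condition [15, 17], which suffices for their $L^\infty$ version [4].

Bettiol, Bressan and Vinter [3] showed that inward pointing gives the $W^{1,1}$ estimate for one smooth constraint, but not for two. The estimate was recovered by Bressan and Facchi [5] for strictly convex velocity sets, and by Frankowska and Mazzola [10] under a stronger inward pointing condition. We are not aware of a pointwise condition known to be both necessary and sufficient.

Theorem 4.1 provides one for the stable form of the estimate (Definition 4.1), for autonomous $C^1$ systems with compact control and constraint sets. Besides inward pointing, it asks for a smooth positive homogeneous function of the costate that decreases along certain normals. Within this class of systems it covers the three positive results above, and also polyhedral cases to which none of them applies. The cited papers allow time-dependent and less regular dynamics, which Theorem 4.1 does not.

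Several ingredients are classical. Ekeland [7] derived an approximate maximum principle from his variational principle. Frankowska [9] studied openness of maps on metric spaces of controls through their variations. The smoothing in Section 4.2 follows the pattern of converse Lyapunov theorems [6].

Section 2 computes the slope and Section 3 the error bound modulus. Section 4 treats state constraints. Section 5 makes the criterion explicit in special cases.

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the $L^1$ norm, and $a_+=\max(a,0)$. The slope of $f$ is

$$|\nabla f|(u)=\limsup_{v\to u}\frac{(f(u)-f(v))_+}{d(u,v)},$$

and it is zero at isolated points.

## 2 Hamiltonian Slope

Let $U$ be a Polish space. Let $\rho$ be a bounded complete metric on $U$ that is Borel on $U\times U$ and whose convergent sequences converge in $U$. The set $\mathcal U$ of measurable controls $u:[0,T]\to U$, modulo null sets, carries the metric

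$$d(u,v)=\int_0^T\rho(u(t),v(t))\,dt.$$

It is complete, by the usual proof for $L^1$. A compact $U\subset\mathbb R^k$ with the Euclidean metric gives the $L^1$ distance. The discrete metric gives Ekeland's distance $\operatorname{meas}\{u\ne v\}$.

Let $x_u$ solve

$$\dot x=F(t,x,u(t)),\qquad x(0)=x_0\in\mathbb R^n.$$

The following assumption holds throughout.

**(A)** $F$ is Borel and is $C^1$ in $x$. There are $L>0$ and a nondecreasing $\omega$ with $\omega(0+)=0$ such that $|F|\le L$, $|F_x|\le L$, and

$$|F_x(t,x,w)-F_x(t,x',w)|\le\omega(|x-x'|),$$
$$|F(t,x,w)-F(t,x,w')|+|F_x(t,x,w)-F_x(t,x,w')|\le L\rho(w,w').$$

For the discrete metric the last inequality is automatic after enlarging $L$.

The residual is

$$f(u)=\varphi(x_u),\qquad \varphi=\psi\circ G,$$

where $G$ is a $C^1$ map from $C([0,T],\mathbb R^n)$ into a Banach space and $\psi$ is convex and continuous. This includes the usual residuals of smooth endpoint and state constraints.

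The function $\varphi$ is locally Lipschitz. The set $\partial\varphi(x)=G'(x)^*\partial\psi(G(x))$ is a weak* compact convex set of vector measures, and

$$\varphi'(x;z)=\max_{\mu\in\partial\varphi(x)}\langle\mu,z\rangle.$$

Let $\Phi_u(t',t)$ be the transition matrix of $\dot z=F_x(t,x_u,u)z$, and put

$$z_{u,v}(t')=\int_0^{t'}\Phi_u(t',t)\big[F(t,x_u(t),v(t))-F(t,x_u(t),u(t))\big]\,dt.$$

**Lemma 2.1.** *Let $K=Le^{LT}$.*

*(i) $\|x_v-x_u\|\le Kd(u,v)$, and $\|x_v-x_u-z_{u,v}\|=o(d(u,v))$ uniformly in $u,v$.*

*(ii) For each $u$, the closure $Q_u$ of $\{(z_{u,v},d(u,v)):v\in\mathcal U\}$ is convex and contains $0$.*

*Proof.* (i) The first estimate is Gronwall's inequality. Write $d=d(u,v)$ and $e=x_v-x_u-z_{u,v}$. Then

$$\dot e-F_x(t,x_u,u)e=F(t,x_v,v)-F(t,x_u,v)-F_x(t,x_u,u)(x_v-x_u).$$

The right-hand side has norm at most $(\omega(Kd)+L\rho(u(t),v(t)))Kd$. Hence

$$\|e\|\le e^{LT}(T\omega(Kd)+Ld)Kd.$$

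(ii) Given $v_1,v_2$ and $\lambda\in(0,1)$, divide $[0,T]$ into $k$ equal intervals. Let $v^k$ equal $v_1$ on the first fraction $\lambda$ of each interval and $v_2$ on the rest. The indicator of the union of the first parts tends weak* to $\lambda$. So $d(u,v^k)$ and the values of $z_{u,v^k}$ converge to the corresponding convex combinations. The functions $z_{u,v^k}$ are equi-Lipschitz, so they converge uniformly. The choice $v=u$ gives $0$. □

For a vector measure $\mu$, define the costate and the Hamiltonian along $u$ by

$$p(t)=-\int_{(t,T]}\Phi_u(t',t)^{\top}d\mu(t'),\qquad H(t,w)=\langle p(t),F(t,x_u(t),w)\rangle.\tag{1}$$

**Definition 2.1.** The *Hamiltonian slope* $\sigma(u,\mu)$ is the least $c\ge0$ such that, for almost every $t$,

$$H(t,w)-H(t,u(t))\le c\,\rho(w,u(t))\quad\text{for all }w\in U.\tag{2}$$

Thus $\sigma(u,\mu)=0$ is Pontryagin's maximum condition. Fubini's theorem gives

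$$-\langle\mu,z_{u,v}\rangle=\int_0^T[H(t,v(t))-H(t,u(t))]\,dt.$$

Consequently (2) is equivalent to

$$-\langle\mu,z_{u,v}\rangle\le c\,d(u,v)\quad\text{for all }v\in\mathcal U.\tag{3}$$

To see that (3) implies (2), take a Borel representative of $u$. The pairs $(t,w)$ violating (2) form a Borel set. Its projection is Lebesgue measurable, and the set has a measurable selection over this projection by the Jankov–von Neumann theorem [13, Theorem 18.1]. If the projection had positive measure, the selection, extended by $u$, would violate (3).

**Theorem 2.1.** *(i) For every $\bar u$ and $\varepsilon>0$,*

$$f(u)-f(v)\le(\sigma(u,\mu)+\varepsilon)\,d(u,v)$$

*for all $u,v$ near $\bar u$ and all $\mu\in\partial\varphi(x_u)$.*

*(ii) For every $u$,*

$$|\nabla f|(u)=\min_{\mu\in\partial\varphi(x_u)}\sigma(u,\mu).$$

*Proof.* (i) Convexity of $\psi$ and strict differentiability of $G$ give

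$$f(u)-f(v)\le-\langle\mu,x_v-x_u\rangle+o(\|x_v-x_u\|)\qquad(u,v\to\bar u),$$

uniformly in $\mu\in\partial\varphi(x_u)$. These measures are uniformly bounded. Now apply Lemma 2.1 (i) and (3).

(ii) The inequality $\le$ follows from (i) with $\bar u=u$.

Put $c=|\nabla f|(u)$, which is finite, and take $(z,a)\in Q_u$. For $0<\lambda<1$ we have $\lambda(z,a)\in Q_u$. Hence there are controls $v_\lambda$ with

$$d(u,v_\lambda)=\lambda a+o(\lambda),\qquad x_{v_\lambda}=x_u+\lambda z+o(\lambda).$$

It follows that $\varphi'(x_u;z)+ca\ge0$.

The set $Q_u$ is convex and $\partial\varphi(x_u)$ is convex and weak* compact. The minimax theorem [16] therefore gives one $\mu\in\partial\varphi(x_u)$ with $\langle\mu,z\rangle+ca\ge0$ on all of $Q_u$. This implies (3), so $\sigma(u,\mu)\le c$. □

## 3 The Error Bound Modulus

We use a standard consequence of Ekeland's principle; see [2, 12].

**Lemma 3.1.** *Suppose $0<f(u)-\alpha<\gamma\,d(u,[f\le\alpha])$, where the distance to the empty set is infinite. Then there is $v$ with*

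$$\alpha<f(v)\le f(u),\qquad d(u,v)<d(u,[f\le\alpha]),\qquad |\nabla f|(v)\le\gamma.$$

*Proof.* Ekeland's principle gives a point $v$ that minimizes $(f-\alpha)_++\gamma d(\cdot,v)$ and satisfies $(f(v)-\alpha)_++\gamma d(u,v)\le f(u)-\alpha$. This point lies outside $[f\le\alpha]$, and the assertions follow. □

**Theorem 3.1.** *Under the assumptions of Section 2, for every $\bar u\in\mathcal U$,*

$$\operatorname{Er}f(\bar u)=\liminf_{u\to\bar u,\ f(u)>f(\bar u)}|\nabla f|(u)=\liminf_{u\to\bar u,\ f(u)>f(\bar u)}\ \min_{\mu\in\partial\varphi(x_u)}\sigma(u,\mu).$$

*Proof.* The second equality is Theorem 2.1 (ii).

Let $\gamma>\operatorname{Er}f(\bar u)$. Lemma 3.1 with $\alpha=f(\bar u)$ applies at points $u$ arbitrarily close to $\bar u$. It produces $v$ with $d(v,\bar u)\le2d(u,\bar u)$, $f(v)>f(\bar u)$ and slope at most $\gamma$. So the lower limit of the slopes is at most $\operatorname{Er}f(\bar u)$.

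Conversely, fix $\varepsilon>0$ and take $u$ close to $\bar u$ with $f(u)>f(\bar u)$. Apply Theorem 2.1 (i) with a minimizing $\mu$ and with almost nearest points $v\in[f\le f(\bar u)]$. This gives

$$f(u)-f(\bar u)\le(|\nabla f|(u)+\varepsilon)\,d(u,[f\le f(\bar u)]),$$

which proves the opposite inequality. □

The following criterion is therefore necessary and sufficient for the error bound property.

**H.** There is $\gamma>0$ such that $\sigma(u,\mu)\ge\gamma$ for all $u$ near $\bar u$ with $f(u)>f(\bar u)$ and all $\mu\in\partial\varphi(x_u)$.

**Example 3.1.** Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz, with $\phi(0)=0$ and $\phi(w)\ge|w|$. Suppose that $\phi$ is constant on intervals accumulating at $0$, as in [8, Example 3.3]. The local slope test does not detect its error bound.

Now take $U=[-1,1]$, $\dot x=\phi(u)$, $x_0=0$, and $f(u)=x_u(1)$, with the $L^1$ distance. For $u\ne0$,

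$$|\nabla f|(u)=\operatorname*{ess\,sup}_t\ \sup_{w\in U\setminus\{u(t)\}}\frac{(\phi(u(t))-\phi(w))_+}{|u(t)-w|}\ge1.$$

So H holds at $0$. The Clarke test of [8, Proposition 4.4] fails, since $\int\phi(u)\,dt$ has zero Gâteaux derivative at constant controls inside the flat intervals.

Suppose next that $U$ is compact and $\rho$ induces its topology. The *relaxed system* has as control values the probability measures on $U$, with the Kantorovich metric, and its right-hand side is the average of $F$. It again satisfies (A). Denote its residual by $\tilde f$.

**Corollary 3.1.** *In this setting, $\operatorname{Er}\tilde f(\bar u)=\operatorname{Er}f(\bar u)$ for every ordinary control $\bar u$.*

*Proof.* The distance from a Dirac measure at $w$ to another probability measure is the average of $\rho(w,\cdot)$. Hence $\sigma(u,\mu)$ is the same in both systems when $u$ is ordinary. Theorem 3.1 gives $\operatorname{Er}\tilde f(\bar u)\le\operatorname{Er}f(\bar u)$.

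For the converse we use the density of ordinary controls among relaxed ones, and the compactness of the latter, in the topology of Young measures [18, Chapter IV]. Let $0<\gamma<\operatorname{Er}f(\bar u)$. Approximate a relaxed control $\tilde u$ near $\bar u$ by ordinary controls $u_k$. Then $d(u_k,\bar u)\to d(\tilde u,\bar u)$ and $f(u_k)\to\tilde f(\tilde u)$.

Choose $v_k\in[f\le f(\bar u)]$ with $\gamma d(u_k,v_k)\le(f(u_k)-f(\bar u))_+$. A limit Young measure of $(u_k,v_k)$ couples $\tilde u$ with some $\tilde v\in[\tilde f\le f(\bar u)]$. Therefore $\gamma d(\tilde u,\tilde v)\le(\tilde f(\tilde u)-f(\bar u))_+$. □

## 4 Pointwise Criteria for State Constraints

From now on $U$ is compact, $F=F(x,w)$ is continuous, and (A) holds with the discrete metric. Let $\Sigma$ be a compact metric space. Let $g:\Sigma\times\mathbb R^n\to\mathbb R$ and its gradient in $x$ be continuous, and suppose that

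$$A=\{x:g(s,x)\le0\text{ for all }s\in\Sigma\}$$

is nonempty and compact.

Trajectories starting in $A$ stay up to time $T$ in the compact set $A'=\{x:d(x,A)\le LT\}$. Put $\nu(s,x)=-\nabla_xg(s,x)$, and let $\Lambda>0$ bound $|\nu|$ on $\Sigma\times A'$.

Let $0<\tau\le T$. A continuous function $b$ on $\Sigma\times[0,\tau]$ is *$\delta$-admissible* if

$$b(s,0)=0,\qquad |b|\le\delta,\qquad t\mapsto b(s,t)+\delta t\ \text{ is nondecreasing}.$$

The constraints $g(s,x(t))\le b(s,t)$ then tighten at rate at most $\delta$. The choice $b=0$ is always admissible. The violation is measured by

$$f(u)=\max_{s\in\Sigma,\ 0\le t\le\tau}\big[g(s,x_u(t))-b(s,t)\big],$$

and $u$ is *feasible* if $f(u)\le0$.

**Definition 4.1.** The *stable $W^{1,1}$ estimate* holds if there are $c,\delta>0$ with the following property. For all $\tau\in(0,T]$, $x_0\in A$, $\delta$-admissible $b$ and controls $u$, there is a feasible $v$ with

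$$\|\dot x_v-\dot x_u\|_1\le c\,f(u)_+.$$

The *stable estimate in measure* is the same property with $\operatorname{meas}\{u\ne v\}$ on the left.

Let $A_0=\{x:\max_sg(s,x)=0\}$. For $x\in A_0$ put

$$N(x)=\{\nu(s,x):g(s,x)=0\},\qquad V(x)=F(x,U),\qquad h(x,p)=\max_{y\in V(x)}\langle p,y\rangle.$$

The last two definitions are also used for other $x$. Let $P(x)$ be the convex cone generated by $N(x)$.

A pair $(p,\nu)\in(P(x)\setminus\{0\})\times N(x)$ is *critical* if some $y\in V(x)$ satisfies

$$\langle p,y\rangle=h(x,p),\qquad\langle\nu,y\rangle\le0.\tag{4}$$

In words, a velocity that is optimal for $p$ fails to point inward with respect to $\nu$. Allowing $y\in\operatorname{co}V(x)$ gives the same critical pairs.

The criterion consists of two conditions at $x$.

**P1.** There is $\bar y\in\operatorname{co}V(x)$ with $\langle\nu,\bar y\rangle>0$ for all $\nu\in N(x)$.

**P2.** There is a $C^1$ function $W$ on an open cone containing $P(x)\setminus\{0\}$, positively homogeneous of degree one and positive on $P(x)\setminus\{0\}$, such that

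$$\langle\nabla W(p),\nu\rangle<0\quad\text{for every critical pair }(p,\nu).$$

P1 is the usual inward pointing condition. No regularity of $W$ with respect to $x$ is required.

**Theorem 4.1.** *Under the assumptions of this section, the following are equivalent.*

*(i) The stable estimate in measure holds.*

*(ii) The stable $W^{1,1}$ estimate holds.*

*(iii) P1 and P2 hold at every point of $A_0$.*

By Lemma 2.1, $\|\dot x_v-\dot x_u\|_1\le L(TK+1)d(u,v)$. So (i) implies (ii). The other two implications are proved below.

### 4.1 Sufficiency

The role of $W$ is to bound the growth of a multiplier backward in time.

**Lemma 4.1.** *Let P1 and P2 hold at $\bar x$, and omit $\bar x$ from the notation $N,P,V,h$. There are $\varepsilon,C>0$ with the following property.*

*Let $I=(t',t'']$. Let $\pi$ be a finite positive measure carried by a Borel set $Z\subset\Sigma\times I$. Let $\nu:Z\to\mathbb R^n$ be Borel, with $|\nu|\le\Lambda$ and $d(\nu,N)\le\varepsilon$. Put*

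$$m(t)=\pi(\Sigma\times[t,t'']),\qquad q(t)=\int_{\Sigma\times[t,t'']}\nu\,d\pi.$$

*Let $\beta>0$. Suppose that whenever the section $Z_t$ is nonempty, some $y_t\in\operatorname{co}V$ satisfies*

$$\langle q(t),y_t\rangle\ge h(q(t))-\varepsilon m(t)-\beta,\qquad\langle\nu(s,t),y_t\rangle\le\varepsilon\quad(s\in Z_t).\tag{5}$$

*Then $\pi(Z)\le C\beta$.*

*Proof.* **Choice of constants.** By P1, the cone $P$ is closed and $\langle\nu,\bar y\rangle\ge2\gamma|\bar y|$ on $N$ for some $\gamma>0$.

Compactness and P2 give $\kappa\in(0,1)$ with two properties. First, if $q\ne0$ and $d(q,P)\le\kappa|q|$, then $W$ is $C^1$ near $q$ and

$$\kappa|q|\le W(q)\le|q|/\kappa.$$

Second, for such $q$, for $d(\nu,N)\le\kappa$ and for $y\in\operatorname{co}V$,

$$\langle q,y\rangle\ge h(q)-\kappa|q|\ \text{ and }\ \langle\nu,y\rangle\le\kappa\quad\Longrightarrow\quad\langle\nabla W(q),\nu\rangle<0.\tag{6}$$

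Choose $\varepsilon\in(0,1/4)$ with

$$\varepsilon\le\kappa\gamma,\qquad3\sqrt\varepsilon\le\kappa,\qquad2\varepsilon+2L\Lambda\sqrt\varepsilon\le\kappa\gamma/2.$$

If $q$ is the integral of $\nu$ against a submeasure of $\pi$ of mass $a>0$, then

$$\gamma a\le|q|\le\Lambda a,\qquad d(q,P)\le\varepsilon a\le\kappa|q|.\tag{7}$$

Put $m_0=\beta/\varepsilon$. We may assume $\pi(Z)>m_0$. Since $m$ is left continuous, there is a largest $t_0\in I$ with $m(t_0)\ge m_0$. For $t\le t_0$ the error in the first inequality of (5) is at most $2\varepsilon m(t)$. Hence (6) gives

$$\langle\nabla W(q(t)),\nu(s,t)\rangle<0\quad\text{for }(s,t)\in Z,\ t\le t_0.\tag{8}$$

**Jumps.** Fix $t\le t_0$ with $Z_t\neq\emptyset$. Let $\pi'$ be a submeasure of $\pi$, carried by $\Sigma\times\{t\}$, of mass less than $m(t)$. We claim that

$$W(q(t))\le W\Big(q(t)-\int\nu\,d\pi'\Big).\tag{9}$$

Minimize $W(q)$, where $q=q(t)-\int\nu\,d\pi''$, over $0\le\pi''\le\pi'$. The minimum exists by weak* compactness of the densities, and (7) applies to every such $q$. Suppose that a minimizer $\pi''$ has mass $a>0$.

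If $a\le\sqrt\varepsilon\,m(t)$, then $|q|\ge\gamma m(t)/2$ and

$$h(q)-\langle q,y_t\rangle\le(2\varepsilon+2L\Lambda\sqrt\varepsilon)m(t)\le\kappa|q|.$$

So (6) applies with $y=y_t$ for every $s\in Z_t$.

If $a>\sqrt\varepsilon\,m(t)$, choose $y\in V$ with $\langle q,y\rangle=h(q)$. Then

$$\int\langle\nu,y\rangle\,d\pi''\le h(q(t))-h(q)\le\langle q(t)-q,y_t\rangle+2\varepsilon m(t)\le3\sqrt\varepsilon\,a\le\kappa a.$$

So (6) applies with this $y$ on a set of positive $\pi''$-measure.

In both cases $\langle\nabla W(q),\nu\rangle<0$ on a set $E$ with $\pi''(E)>0$. Removing a small fraction of $\pi''|_E$ from $\pi''$ decreases $W(q)$, a contradiction. The minimizer is therefore zero, and (9) follows.

**Conclusion.** We have $\pi(\Sigma\times(t_0,t''])\le m_0$. So we can remove part of the mass at time $t_0$ and leave total mass exactly $m_0$. By (7) and (9),

$$W(q(t_0))\le\Lambda m_0/\kappa.$$

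Let $t<t_0$, and let $D$ be the countable set of times carrying positive mass. The chain rule for a $C^1$ function of a function of bounded variation [1, Theorem 3.96] gives

$$W(q(t))-W(q(t_0))=\int_{\Sigma\times([t,t_0)\setminus D)}\langle\nabla W(q(r)),\nu(s,r)\rangle\,d\pi(s,r)+\sum_{r\in D\cap[t,t_0)}\big[W(q(r))-W(q(r+))\big].$$

Both terms are nonpositive, by (8) and (9). Thus $\kappa\gamma m(t)\le\Lambda m_0/\kappa$. Letting $t\downarrow t'$ completes the proof. □

*Proof of (iii) ⇒ (i).* **Localization.** For each $\bar x\in A_0$, take $\varepsilon$ and $C$ from Lemma 4.1. Choose $R>0$ so small that

$$|x-\bar x|\le2R,\quad|g(s,x)|\le2R\quad\Longrightarrow\quad d(\nu(s,x),N(\bar x))\le\varepsilon,$$

and

$$(1+2L\Lambda)R\le\varepsilon,\qquad4L\Lambda R+2L\Lambda(e^{LR}-1)\le\varepsilon.\tag{10}$$

Finitely many of the open balls with these centers and radii cover $A_0$. Let $R_0$ be the least of their radii.

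Choose $\delta\in(0,R_0]$ such that these balls cover $\{x\in A':|\max_sg(s,x)|\le2\delta\}$. Fix an integer $k$ with $T/k\le R_0/(1+L)$.

**The multiplier.** Let $\tau,x_0,b$ be as in Definition 4.1. Suppose that $0<f(u)\le\delta$ and $\eta>|\nabla f|(u)$, and write $x=x_u$. Let $Z$ be the set of pairs $(s,t)$ attaining the maximum in $f(u)$. It contains no pair with $t=0$. At its points, both $g(s,x(t))$ and $\max_{s'}g(s',x(t))$ lie in $[-\delta,2\delta]$.

Theorem 2.1 gives a probability measure $\pi$ on $Z$ whose costate

$$p(t)=\int_{\Sigma\times(t,\tau]}\Phi_u(r,t)^\top\nu(s,x(r))\,d\pi(s,r)$$

satisfies $\langle p(t),\dot x(t)\rangle\ge h(x(t),p(t))-\eta$ almost everywhere.

For $Z_t\ne\emptyset$, let $y_t'$ be a cluster point of $(x(t)-x(r))/(t-r)$ as $r\uparrow t$. Then $y_t'\in\operatorname{co}V(x(t))$, and

$$\langle p(t-),y_t'\rangle\ge h(x(t),p(t-))-\eta,\qquad\langle\nu(s,x(t)),y_t'\rangle\le\delta\quad(s\in Z_t).\tag{11}$$

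The second inequality holds because maximality and admissibility imply

$$g(s,x(t))-g(s,x(r))\ge b(s,t)-b(s,r)\ge-\delta(t-r).$$

**A lower bound for the slope.** Divide $(0,\tau]$ into $k$ equal intervals. Consider one of them, $I=(t',t'']$, that contains a time with $Z_t\ne\emptyset$. For one of the chosen centers, $|x(t)-\bar x|\le2R$ throughout $I$.

Define $m$ and $q$ as in Lemma 4.1, using the restriction of $\pi$ to $\Sigma\times I$ and the normals $\nu(s,x(t))$. With $M=\pi(\Sigma\times(t'',\tau])$,

$$|p(t-)-q(t)|\le\Lambda(e^{LR}-1)m(t)+\Lambda e^{LT}M.$$

Choose $y_t\in\operatorname{co}V(\bar x)$ within $2LR$ of $y_t'$. By (11),

$$h(\bar x,q(t))-\langle q(t),y_t\rangle\le\eta+2L|p(t-)-q(t)|+4LR|q(t)|,$$

and $\langle\nu(s,x(t)),y_t\rangle\le\delta+2L\Lambda R$ for $s\in Z_t$. In view of (10), condition (5) holds with $\beta=\eta+2L\Lambda e^{LT}M$. Hence

$$\pi(\Sigma\times I)\le C'(\eta+M),$$

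where $C'$ is independent of $\tau,x_0,b,u$ and $I$.

Backward induction over the $k$ intervals gives $1+\eta\le(1+C')^k\eta$. Therefore

$$|\nabla f|(u)\ge\gamma_0:=(1+C')^{-k}\quad\text{whenever }0<f(u)\le\delta.$$

**The estimate.** By Lemma 3.1, $d(u,[f\le0])\le f(u)_+/\gamma_0$ whenever $f(u)\le\delta$. In particular, a feasible control exists in that case.

A feasible control continued arbitrarily for time $\delta/(L\Lambda+\delta)$ has violation at most $\delta$. Starting from time zero and using induction, we obtain feasible controls on every horizon up to $\tau$. So for $f(u)>\delta$ we have $d(u,[f\le0])\le T\le Tf(u)/\delta$.

Any $c>\max(1/\gamma_0,T/\delta)$ now gives (i). □

### 4.2 Necessity

Fix $\bar x\in A_0$, take $x_0=\bar x$, and omit $\bar x$ from $N,P,V,h$. The next lemma bounds from below the cost of correcting a piecewise constant control.

**Lemma 4.2.** *For $j=1,\dots,J$, let $g(s_j,\bar x)=0$, $\nu_j=\nu(s_j,\bar x)$ and $a_j>0$, with $\sum a_j=1$. Put $p_j=\sum_{i\le j}a_i\nu_i$. Suppose that $w_j$ maximizes $\langle p_j',F(\bar x,\cdot)\rangle$ for some $p_j'$ with $|p_j'-p_j|\le\eta$.*

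*Let $0=t_{J+1}<t_J<\dots<t_1$, and let $u=w_j$ on $(t_{j+1},t_j]$. Then every control $v$ on $[0,t_1]$ satisfies*

$$\sum_ja_j\big[g(s_j,x_u(t_j))-g(s_j,x_v(t_j))\big]\le\eta\|\dot x_v-\dot x_u\|_1+o(t_1).$$

*The remainder, as $t_1\downarrow0$, is uniform in $v$ and in the other times.*

*Proof.* Both trajectories stay within $Lt_1$ of $\bar x$. Up to $o(t_1)$, the left-hand side equals

$$\sum_ja_j\langle\nu_j,x_v(t_j)-x_u(t_j)\rangle=\sum_j\int_{t_{j+1}}^{t_j}\langle p_j,\dot x_v-\dot x_u\rangle\,dt.$$

On the $j$th interval, $\langle p_j',\dot x_v-\dot x_u\rangle\le2L^2|p_j'|t_1$. Replacing $p_j$ by $p_j'$ gives the assertion. □

*Proof of (ii) ⇒ (iii).* Let $c,\delta$ be as in Definition 4.1.

**Condition P1.** Take $b=-\delta t$ on a short horizon. There is a feasible control $v$. Any cluster point $\bar y$ of $(x_v(t)-\bar x)/t$ as $t\downarrow0$ lies in $\operatorname{co}V$ and satisfies $\langle\nu,\bar y\rangle\ge\delta$ on $N$.

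**Chains.** Choose $\kappa\in(0,1/2)$ such that $\eta:=(4\Lambda+5)\kappa<1/c$. Let $\Omega$ consist of the pairs $(q,\xi)$ for which some critical pair $(p,\nu)$ satisfies

$$|q-p|<\kappa|q|,\qquad|\xi-\nu|<\kappa.$$

This set is open and invariant under positive scaling of $q$. A *chain* is a finite sequence $q_0,\dots,q_J$, with $J\ge0$, such that

$$q_j=q_{j-1}+a_j\xi_j,\qquad a_j>0,\qquad(q_j,\xi_j)\in\Omega\quad(1\le j\le J).$$

We claim that every chain satisfies

$$|q_J|\le|q_0|/\kappa.\tag{12}$$

Suppose not, and scale the chain so that $\sum a_j=1$. Since $|q_0|<\kappa|q_J|$ and $|\xi_j|\le\Lambda+1$, we obtain

$$|q_0|\le2\kappa(\Lambda+1),\qquad|q_j|\le2(\Lambda+1).$$

Choose critical pairs $(p_j',\nu_j)$ witnessing $(q_j,\xi_j)\in\Omega$. Write $\nu_j=\nu(s_j,\bar x)$ with $g(s_j,\bar x)=0$, and choose $w_j$ such that $F(\bar x,w_j)$ satisfies (4) for this pair. For $p_j=\sum_{i\le j}a_i\nu_i$,

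$$|p_j-p_j'|\le|q_0|+\kappa+\kappa|q_j|\le\eta.$$

Put $B=L\Lambda+\delta$ and fix $\lambda\in(0,1/4)$ with $B\lambda\le\delta/8$. Let $t_j=\lambda^{j-1}\tau$ for $1\le j\le J$, where $\tau$ is small, and define $u$ as in Lemma 4.2. Set

$$e(s,t)=g(s,x_u(t))+\delta t.$$

On $[0,t_{j+1}]$ we have $|e(s_j,\cdot)|\le\delta t_j/8$. On $[t_{j+1},t_j]$ its derivative is at least $\delta/2$ for small $\tau$, by (4). Consequently

$$e(s_j,t_j)=\max_{t\le t_j}e(s_j,t)\ge\delta t_j/4.$$

Put $\varepsilon=\delta t_J/4$ and

$$b(s,t)=\Big(\max_{r\le t}e(s,r)-\varepsilon\Big)_+-\delta t.$$

This function is $\delta$-admissible for small $\tau$. Moreover, $g(s,x_u(t))-b(s,t)\le\varepsilon$ everywhere, with equality at each $(s_j,t_j)$.

By (ii), there is a feasible $v$ with $\|\dot x_v-\dot x_u\|_1\le c\varepsilon$. Lemma 4.2 gives

$$\varepsilon\le\eta c\,\varepsilon+o(\tau).$$

Since $\varepsilon/\tau$ is a positive constant and $\eta c<1$, this is impossible for small $\tau$. This proves (12).

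**Construction of $W$.** For $q\ne0$, let $W_0(q)$ be the supremum of $|q_J|$ over chains starting at $q$. Then $W_0$ is positively homogeneous and

$$|q|\le W_0(q)\le|q|/\kappa.$$

It is lower semicontinuous, because small translates of a chain are chains. Adding a first step to a chain shows that

$$W_0(q+a\xi)\le W_0(q)\quad\text{if }q\ne0,\ a>0,\ (q+a\xi,\xi)\in\Omega.\tag{13}$$

Let $\chi$ be a smooth probability density supported in the ball of radius $\kappa/(4\Lambda+4)$ about the origin. Define

$$W(p)=\int W_0(p+|p|\zeta)\chi(\zeta)\,d\zeta=|p|^{-n}\int W_0(q)\,\chi\Big(\frac{q-p}{|p|}\Big)dq.$$

This function is smooth, positive and positively homogeneous on $\mathbb R^n\setminus\{0\}$.

Let $(p,\nu)$ be critical and put $\xi=\nu+\kappa p/(2|p|)$. For $\zeta\in\operatorname{supp}\chi$, set

$$q_t=p+t\xi+|p+t\xi|\zeta.$$

Then $q_t=q_0+t\xi'$ with $|\xi'-\nu|\le3\kappa/4$. For small $t>0$ we also have $|q_t-p|<\kappa|q_t|$, uniformly in $\zeta$. Hence $(q_t,\xi')\in\Omega$.

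Integrating (13) gives $W(p+t\xi)\le W(p)$, so $\langle\nabla W(p),\xi\rangle\le0$. By Euler's identity,

$$\langle\nabla W(p),\nu\rangle\le-\frac{\kappa W(p)}{2|p|}<0.$$

Thus P2 holds, and Theorem 4.1 is proved. □

## 5 Special Cases

Fix $x\in A_0$ and omit it from $N,P,V,h$. The first three cases below correspond to the hypotheses of [3], [10] and [5], respectively.

**Proposition 5.1.** *Each of the following implies P1 and P2 at $x$.*

*(i) P1 holds and $N$ lies on one ray.*

*(ii) For every $y\in V$ with $\min_{\nu\in N}\langle\nu,y\rangle\le0$, there is $y'\in\operatorname{co}V$ with $\min_{\nu\in N}\langle\nu,y'-y\rangle>0$.*

*(iii) P1 holds and $\operatorname{co}V$ is a strictly convex body.*

*(iv) P1 holds, $N=\{\nu_1,\dots,\nu_m\}$ is linearly independent, and there are $r_1,\dots,r_m>0$ and $\theta\in(0,1)$ such that*

$$\Big(\sum_j\lambda_jr_j\nu_j,\ \nu_i\Big)\text{ critical}\quad\Longrightarrow\quad\lambda_i\le\theta\max_j\lambda_j.$$

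*Proof.* In (i) and (ii), every velocity maximizing a nontrivial nonnegative combination of normals points strictly inward. So P1 holds, there are no critical pairs, and $W(p)=|p|$ works.

In (iii), $h$ is $C^1$ away from zero and its gradient is the maximizing velocity. Take $W(p)=h(p)-\frac12\langle p,\bar y\rangle$.

In (iv), extend the coordinates $\lambda_j$ to linear functionals on $\mathbb R^n$. For an even integer $l$ put

$$W=\Big(\sum_j\lambda_j^l\Big)^{1/l}-\frac1{2m}\sum_j\lambda_j.$$

This function is positive on $P\setminus\{0\}$. At a critical pair $(p,\nu_i)$ we have $\partial W/\partial\lambda_i\le\theta^{l-1}-1/(2m)$, which is negative for large $l$. □

**Example 5.1.** Let $V=[-1,1]^n$. Suppose that the active normals $\nu_1,\dots,\nu_n$ have components satisfying

$$\nu_{ii}=1,\qquad\sum_{j\ne i}|\nu_{ij}|\le\theta,\qquad\sum_{j\ne i}|\nu_{ji}|\le\theta$$

for some $\theta\in(0,1)$. They are linearly independent, and P1 holds with $\bar y=(1,\dots,1)$.

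Let $p=\sum\lambda_j\nu_j\in P\setminus\{0\}$. If its $i$th component is positive, every maximizer has $y_i=1$, so $(p,\nu_i)$ is not critical. Criticality therefore forces $\lambda_i\le\theta\max_j\lambda_j$, and (iv) applies. If some off-diagonal component $\nu_{ij}$ is nonpositive, none of (i)–(iii) holds.

For two constraints the auxiliary function can be eliminated, and general perturbations are not needed to detect failure.

**Theorem 5.1.** *Suppose that $\Sigma$ is finite and exactly two constraints $g_1,g_2$ are active at $x$, with inward normals $\nu_1,\nu_2$. Put*

$$Q=\{(\langle\nu_1,y\rangle,\langle\nu_2,y\rangle):y\in\operatorname{co}V\}.$$

*The following are equivalent.*

*(i) P1 and P2 hold at $x$.*

*(ii) P1 holds, and no $p$ is critical with both $\nu_1$ and $\nu_2$.*

*(iii) For some $r\in[0,1]$, every maximizer of $rz_1+(1-r)z_2$ on $Q$ has both coordinates positive.*

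*If $0\in\operatorname{co}V$, they are also equivalent to the following condition.*

*(iv) Some extreme point of $Q$ has both coordinates positive.*

*If (i) fails, then for every small $\delta>0$ there is no linear $W^{1,1}$ estimate, uniform over short horizons, for $x_0=x$ and $b=-\delta t$. The same is true for $b=0$ if P1 holds and some $p$ is critical with both normals, with strict inequality in (4) in each case.*

*Proof.* (i) ⇒ (ii). If $p$ were critical with both normals, Euler's identity would give $W(p)=\langle\nabla W(p),p\rangle<0$.

(ii) ⇒ (iii). Put $p_r=r\nu_1+(1-r)\nu_2$ and

$$R_i=\{r\in[0,1]:(p_r,\nu_i)\text{ is critical}\}.$$

These sets are closed and disjoint. By P1, $1\notin R_1$ and $0\notin R_2$. So they cannot cover the connected set $[0,1]$.

(iii) ⇒ (i). P1 is immediate. If the normals are dependent, Proposition 5.1 (i) applies. Assume they are independent. The admissible values of $r$ form a relatively open set, so we may choose one, $r_*$, in $(0,1)$.

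Let $z^*$ be a maximizer for $r_*$ and $z$ a maximizer for some $r>r_*$. If $z_1<z_1^*$, the two optimality inequalities imply $r<1$ and

$$\frac r{1-r}\le\frac{z_2-z_2^*}{z_1^*-z_1}\le\frac{r_*}{1-r_*},$$

which is impossible. Hence $z_1\ge z_1^*>0$, and $R_1\subset[0,r_*)$. Similarly $R_2\subset(r_*,1]$. Both sets are compact, so Proposition 5.1 (iv) applies with weights $r_*$ and $1-r_*$.

Now let $0\in\operatorname{co}V$. The face in (iii) contains an extreme point, which gives (iv).

Conversely, (iv) implies P1. Suppose that $p_r$ is critical with both normals. Then $0<r<1$, and the corresponding face of $Q$ meets both positive coordinate half-axes. The intersection of $Q$ with the nonnegative quadrant is then the triangle spanned by these two points and the origin. This contradicts (iv), so (ii) holds.

It remains to prove the failure statements. If P1 fails, the first step of the proof of (ii) ⇒ (iii) in Theorem 4.1 shows that there is no feasible trajectory for $b=-\delta t$.

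Suppose that P1 holds and $p=\alpha_1\nu_1+\alpha_2\nu_2$, with $\alpha_i\ge0$ and $\alpha_1+\alpha_2=1$, is critical with both normals. Let $y^i=F(x,w^i)$ satisfy (4) for $(p,\nu_i)$. Since $h(p)>0$, the numbers $\alpha_1$, $\alpha_2$, $\langle\nu_2,y^1\rangle$ and $\langle\nu_1,y^2\rangle$ are positive.

Take $\delta\ge0$ smaller than the last two numbers and larger than both $\langle\nu_i,y^i\rangle$. Every small $\delta>0$ qualifies, and so does $\delta=0$ in the strict case.

Starting from $x$, use $w^1$ until $g_1+\delta t=\varepsilon$, then $w^2$ until $g_2+\delta t=\varepsilon$, and continue alternately for $2J$ phases. Near $x$, during each phase one of these two quantities increases at a rate bounded away from zero and the other decreases. For fixed $J$ and small $\varepsilon$, the total time is therefore $O(\varepsilon)$ and the violation is exactly $\varepsilon$.

Number the phases backward in time, and give weight $\alpha_i/J$ to each phase that uses $w^i$. Each partial sum $p_j$ in Lemma 4.2 lies within $\Lambda/J$ of a nonnegative multiple of $p$. That lemma shows that every feasible $v$ satisfies

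$$\|\dot x_v-\dot x_u\|_1\ge(J/\Lambda-o(1))\,\varepsilon\qquad(\varepsilon\downarrow0).$$

Since $J$ is arbitrary, no linear estimate holds. □

**Remark 5.1.** The alternating trajectory in the last part of the proof is the mechanism of the counterexample in [3]. Theorem 5.1 shows that, with two active constraints and inward pointing, it is the only obstruction to the stable estimate. With three or more active constraints, P2 is sufficient for the unperturbed estimate when combined with P1 on all of $A_0$, but we have proved its necessity only for the stable estimate.
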